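\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{Ordering as privileged information: a proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Vacek's risk bound for learning with an ordering as
privileged information. The original argument transfers an order constraint and a
balance constraint from the sample to the population, derives a variance condition
there, and invokes a localization theorem. We use both constraints directly on the
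sample. At ordinal loss $d$, they imply that the empirical minimizer errs on at most
$2nd$ of the examples that any given feasible competitor gets right. One symmetrization
turns this count into the risk bound, with Sauer's lemma and Hoeffding's inequality as
the only cited results. The resulting bound is stronger than the original: its constants
are explicit, it does not involve the balance parameter, and at $d=0$ it improves the
rate from $n^{-3/4}$ to $n^{-1}$, up to logarithms.
\end{abstract}

\section{Introduction}

In learning using privileged information (LUPI), introduced by Vapnik and Vashist
\cite{VV}, training examples carry extra information that is absent at prediction time.
Vacek \cite{Vacek} takes this information to be an ordering of the examples. His main
result \cite[Theorem 2]{Vacek} says that empirical risk minimization converges quickly
over the hypotheses that nearly respect the ordering and divide their errors between the
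two classes in a prescribed ratio.

The original proof has five parts. Two uniform convergence bounds carry the two
constraints to the population. A triangle inequality for an order metric then compares
pairs of feasible hypotheses. A case analysis converts that comparison into a relaxed
variance condition. Finally, a localization theorem \cite{BBL}, which rests on
Talagrand's inequality, is applied with a local Rademacher estimate \cite{BBM} and a
fixed-point calculation.

This paper starts from the question: \emph{what do the constraints say about the sample
itself?} They say that when one feasible hypothesis has lower training error than
another, it makes very few mistakes that the other avoids. Rare events are estimated
accurately, and this is enough. The proof consists of one deviation lemma, one counting
lemma, and a chain of four inequalities. It needs no order metric, no population version
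of either constraint, and no localization. Both lemmas are proved in full.

\section{What does an ordering control?}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent draws from a distribution $P$, with labels
$Y_i\in\{-1,1\}$ and $n\geq2$. Write $P_n$ for the empirical distribution. Let $\Hs$ be a
space of real-valued functions of level VC-dimension at most $V$, where $V\geq1$. This
means that the sets $\{x:h(x)>t\}$, for $h\in\Hs$ and $t\in\R$, have VC-dimension at most
$V$. As in \cite{Vacek}, we take the usual measurability conditions for granted.
Logarithms are natural.

\begin{df}
A hypothesis $h$ predicts $1$ where $h(x)>0$ and $-1$ elsewhere. Its error set $E_h$
consists of the pairs $(x,y)$ on which this prediction differs from $y$. Its true and
empirical risks are $L^{01}(h)=P(E_h)$ and $L^{01}_n(h)=P_n(E_h)$.
\end{df}

The privileged information is an ordering of the examples, given by distinct real scores
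$Z_1,\dots,Z_n$. Nothing is assumed about how the scores are produced.
Section~\ref{sec:variants} treats tied scores, and shows that the original bound is false
if arbitrary ties are admitted.\footnote{Theorem 2 of \cite{Vacek} refers simply to an
ordering. Duplicate scores are explicitly set aside in Section 4 of that paper.}

To see what an ordering offers, take two hypotheses that sort the sample exactly as the
scores do. Each predicts $1$ on a top segment of the ordering, so their sets of positive
predictions are nested. Within either class, the mistakes of one therefore include all
the mistakes of the other. We will need an approximate form of this observation.

\subsection{Ordinal loss}

Agreement with the ordering is measured by the empirical ordinal loss of \cite{Vacek},
which we write in terms of sets.

\begin{df}
\label{def:iso}
With $\Ms$ the set of increasing continuous functions on $\R$, and $\triangle$ denoting
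symmetric difference,
\[
L_n^{iso}(h)=\sup_{t\in\R}\ \inf_{m\in\Ms}\ \frac1n
\Bigl|\{i:m(h(X_i))>t\}\,\triangle\,\{i:Z_i>t\}\Bigr|.
\]
\end{df}

The count takes finitely many values, so the infimum is attained. Thus
$L_n^{iso}(h)\leq d$ says that every top segment of the ordering can be matched, up to
$nd$ examples, by thresholding $h$.

\section{Assembling the bound}

Nesting alone allows a hypothesis to beat a competitor in one class and lose to it in the
other. The second constraint of \cite{Vacek} rules this out.

\begin{df}
Let $\mathrm{FN}(h)$ and $\mathrm{FP}(h)$ count the false negatives and false positives of
$h$ on the sample. For $w>0$, the empirical loss balance is
\[
L_n^B(h;w)=\tfrac1n\bigl(\max(w,1)\,\mathrm{FN}(h)-\max(1,1/w)\,\mathrm{FP}(h)\bigr).
\]
\end{df}

Hence $L_n^B(h;w)=0$ exactly when $\mathrm{FP}(h)=w\,\mathrm{FN}(h)$. The feasible set is
\[
\hat\Hs_d=\{h\in\Hs: L_n^{iso}(h)\leq d,\ L_n^B(h;w)=0\}.
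\]
When it is nonempty, let $h_n$ and $h'$ be any minimizers over $\hat\Hs_d$ of $L_n^{01}$
and $L^{01}$ respectively, and put
\[
\Delta=\max\bigl(L^{01}(h_n)-L^{01}(h'),\ L_n^{01}(h')-L_n^{01}(h_n)\bigr).
\]

\begin{thm}
\label{thm:main}
Let $\delta_1\in(0,1)$ and $\eps=\bigl(9V\log n+\log\frac1{\delta_1}\bigr)/n$. With
probability at least $1-\delta_1$, simultaneously for every ordering, every $d\geq0$ and
every $w>0$ for which $\hat\Hs_d$ is nonempty,
\begin{equation}
\label{eq:main}
\Delta\leq 8\sqrt{2d\eps}+16\eps .
\end{equation}
In particular, on the same event, with $C=3$ and for all $\phi\in(0,1]$ and
$\delta_2,\delta_3\in(0,1)$,
\begin{equation}
\label{eq:vacek}
\begin{split}
\Delta\leq{}&\frac{8}{n\phi}\Bigl(4C^2V\log n+(1+2\phi)\log\frac1{\delta_1}\Bigr)
+128\phi\left(d+C\sqrt{\frac{V\log n+\log\frac1{\delta_2}}{n}}\right)\\
&+128\phi\, C\max\Bigl(w,\frac1w\Bigr)\sqrt{\frac{V\log n+\log\frac1{\delta_3}}{n}} .
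\end{split}
\end{equation}
\end{thm}

Inequality \eqref{eq:vacek} is Vacek's theorem, which asserts it with probability
$1-\delta_1-\delta_2-\delta_3$ and an unspecified $C$. Its two square-root terms are the
cost of moving the constraints to the population, and our argument never incurs them. At
$d=0$, the best choice of $\phi$ in \eqref{eq:vacek} gives order $n^{-3/4}$ up to
logarithms, while \eqref{eq:main} gives $16\eps$. Since one event serves for all
orderings and parameters, these may be chosen after seeing the data. As in \cite{Vacek},
the comparison is with the best member of $\hat\Hs_d$, which need not be the best member
of $\Hs$. The appendix contains the proof.

\section{Other kinds of ordering}
\label{sec:variants}

Vacek also considers giving each class its own ordering, and scores obtained in practice
may have ties. The same count covers both situations. Nothing in this section is needed
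for Theorem~\ref{thm:main}.

\begin{prop}
\label{prop:variants}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose each class has its own ordering. Define $L_n^{iso}$ as the sum over the
two classes of the expression in Definition~\ref{def:iso}, with $i$ restricted to the
class and the factor $1/n$ retained. Then Theorem~\ref{thm:main} holds unchanged.
\item[(b)] Suppose there is a single list of scores, and at most $k$ examples share any
score. Then \eqref{eq:main} holds with $d+\lfloor k/2\rfloor/n$ in place of $d$ on the
right. If $k\leq\sqrt{nV\log n}$, then \eqref{eq:vacek} holds as printed.
\item[(c)] If ties are unrestricted, there is no absolute constant $C$ for which
\eqref{eq:vacek} always holds with probability at least $1-\delta_1-\delta_2-\delta_3$.
\end{enumerate}
\end{prop}

\section{Previous work}

The closest work is Vacek's \cite{Vacek}, and we know of no other proof of his theorem.
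The two constraints are his. So is the insight that order makes error sets nearly nested
within a class, while balance stops the two classes from cancelling. Our
Lemma~\ref{lem:count} is a sample counterpart of his Lemma 2. What we add is its proof by
comparison with one top segment of the ordering, and the observation that the sample
statement already suffices.

Lemma~\ref{lem:root} is a form of the relative deviation inequality of Vapnik and
Chervonenkis \cite{VC74}, and we claim no novelty for its statement; see Anthony and
Shawe-Taylor \cite{AST} and \cite[Theorem 5.1]{BBL}. Cortes, Greenberg and Mohri
\cite{CGM} prove the two directions separately, using lower bounds on binomial
probabilities. Portier \cite{Portier} uses convexity instead, and obtains sharper
inequalities that imply ours. The weaker square-root form that we need allows both
directions to be treated at once by the classical ghost-sample argument \cite{VC71}.
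Panchenko \cite{Panchenko} uses a similar Chebyshev step for normalized deviations.

Dasgupta, Hsu and Monteleoni \cite{DHM}, working on active learning, compare two
classifiers by applying relative deviation bounds to the two events on which exactly one
of them errs. We use the same device in the last step of the proof.

Within LUPI, Pechyony and Vapnik \cite{PV} and Sharoni and Sabato \cite{SS} study when
privileged empirical risk minimization improves on the ordinary kind. There the
privileged information enters through a second function class, so their setting differs
from the order constraint considered here.

\section{Appendix}

The proof of Theorem~\ref{thm:main} cites two facts. Sauer's lemma \cite{Sauer} says that
a family of sets of VC-dimension at most $V$ picks out at most $(q+1)^V$ subsets of any
$q$ points. Hoeffding's inequality \cite{Hoeffding} says that a sum $S$ of $j$ independent
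uniform signs satisfies $\Pr(|S|>u\sqrt j)\leq2e^{-u^2/2}$ for $u>0$.

We begin with the only probabilistic step.

\begin{lem}
\label{lem:root}
Let $\Cs$ be a family of events that picks out at most $N$ subsets of any $2n$ points, and
let $\delta\in(0,1)$. With probability at least $1-\delta$, every $E\in\Cs$ satisfies
\[
\bigl|\sqrt{P_n(E)}-\sqrt{P(E)}\bigr|\leq2\sqrt{\log(4eN/\delta)/n}.
\]
\end{lem}

\begin{proof}
Draw a second, independent sample of size $n$. Let $K_E$ and $K'_E$ count the points of
the two samples in $E$, and put $\mu_E=nP(E)$ and $u=\sqrt{2\log(4N/\delta)}$. For
$a,b\geq0$, with the convention $0/0=0$,
\begin{equation}
\label{eq:root}
(\sqrt a-\sqrt b)^2\leq(a-b)^2/(a+b).
\end{equation}
So for fixed $E$, the mean of $(\sqrt{K'_E}-\sqrt{\mu_E})^2$ is at most
$\Var(K'_E)/\mu_E\leq1$. By Markov's inequality, $|\sqrt{K'_E}-\sqrt{\mu_E}|\leq\sqrt2$
with probability at least $1/2$. Condition on the first sample, and apply this to an $E$
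witnessing the event on the left below, if there is one. The triangle inequality and then
\eqref{eq:root} give
\begin{align*}
\Pr\bigl(\exists E:\ |\sqrt{K_E}-\sqrt{\mu_E}|>u+\sqrt2\bigr)
&\leq2\Pr\bigl(\exists E:\ |\sqrt{K_E}-\sqrt{K'_E}|>u\bigr)\\
&\leq2\Pr\bigl(\exists E:\ |K_E-K'_E|>u\sqrt{K_E+K'_E}\bigr).
\end{align*}
Now exchange the $i$th points of the two samples with probability $1/2$, independently for
each $i$. This preserves their joint law. Given the $2n$ points before the exchanges,
there are at most $N$ distinct sets to consider. For each, $K_E+K'_E$ is fixed, and
$K_E-K'_E$ is a sum of at most $K_E+K'_E$ independent uniform signs. Hoeffding's
inequality and a union bound show that the right side is at most $4Ne^{-u^2/2}=\delta$.
Finally, $(u+\sqrt2)^2\leq2u^2+4=4\log(4eN/\delta)$, and we divide the deviation by
$\sqrt n$.
\end{proof}

The second lemma holds for every sample, and it is the only place where the constraints
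enter.

\begin{lem}
\label{lem:count}
If $f,g\in\hat\Hs_d$ and $L_n^{01}(f)\leq L_n^{01}(g)$, then
$P_n(E_f\setminus E_g)\leq2d$.
\end{lem}

\begin{proof}
\emph{Order.} Let $A,B\subseteq\{1,\dots,n\}$ be the sets on which the two hypotheses
predict $1$, named so that $|A|\leq|B|$. Let $T$ consist of the $|A|$ examples with the
highest scores. By Definition~\ref{def:iso}, thresholding the hypothesis that defines $A$
gives a set $U$ with $|U\triangle T|\leq nd$. Two threshold sets of one function are
nested. If $A\subseteq U$ then $|A\setminus T|\leq nd$, and if $U\subseteq A$ then
$|T\setminus A|\leq nd$. The same reasoning applies to $B$, so
\[
\min(|A\setminus T|,|T\setminus A|)\leq nd,\qquad
\min(|T\setminus B|,|B\setminus T|)\leq nd .
\]
Since $|A|=|T|\leq|B|$, each minimum is attained by its first entry. Therefore
\[
|A\setminus B|\leq|A\setminus T|+|T\setminus B|\leq2nd .
\]

\emph{Balance.} Both hypotheses divide their errors between the classes in the ratio
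$1:w$, so $f$ makes no more errors than $g$ in either class. Let $I$ index one class.
Within $I$, the set where only $f$ errs is then no larger than the set where only $g$
errs. These two sets are $(A\setminus B)\cap I$ and $(B\setminus A)\cap I$ in some order,
so the set where only $f$ errs has at most $|(A\setminus B)\cap I|$ elements. Summing over
the two classes gives $nP_n(E_f\setminus E_g)\leq|A\setminus B|\leq2nd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:root} with $\delta=\delta_1$ to the fixed family
$\Cs=\{E_f\setminus E_g:f,g\in\Hs\}$. On any $2n$ labelled points, such a set is
determined by the predictions of $f$ and $g$, so Sauer's lemma allows $N=(2n+1)^{2V}$. As
$4e(2n+1)^2\leq n^9$ for $n\geq2$, we have $4eN\leq n^{9V}$. Thus, with probability at
least $1-\delta_1$, all the deviations in Lemma~\ref{lem:root} are at most
$r=2\sqrt\eps$. We work on this event, which does not involve the ordering, $d$ or $w$.

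Let $F=E_{h_n}\setminus E_{h'}$ and $G=E_{h'}\setminus E_{h_n}$. The two quantities in
$\Delta$ are $P(F)-P(G)$ and $P_n(G)-P_n(F)$, and both are nonnegative by the choice of
$h'$ and $h_n$. Writing $s=\sqrt{P_n(F)}$, we obtain
\[
s\ \leq\ \sqrt{P_n(G)}\ \leq\ \sqrt{P(G)}+r\ \leq\ \sqrt{P(F)}+r\ \leq\ s+2r .
\]
This chain bounds both quantities:
\begin{align*}
P_n(G)-P_n(F)&\leq(s+2r)^2-s^2,\\
P(F)-P(G)&\leq\bigl(\sqrt{P(F)}+r\bigr)^2-\bigl(\sqrt{P(G)}+r\bigr)^2\leq(s+2r)^2-s^2 .
\end{align*}
By Lemma~\ref{lem:count}, $s\leq\sqrt{2d}$. Hence
$\Delta\leq4rs+4r^2\leq8\sqrt{2d\eps}+16\eps$, which is \eqref{eq:main}.

For $\phi\in(0,1]$, the inequality of arithmetic and geometric means gives
$8\sqrt{2d\eps}\leq8\eps/\phi+4\phi d$. So
\[
\Delta\leq\frac{8(1+2\phi)}{\phi}\,\eps+4\phi d
\leq\frac8{n\phi}\Bigl(27V\log n+(1+2\phi)\log\frac1{\delta_1}\Bigr)+4\phi d ,
\]
which is at most the right side of \eqref{eq:vacek} with $C=3$.
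\end{proof}

This completes the proof of the main theorem. It remains to justify the supplementary
claims of Section~\ref{sec:variants}.

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
(a) Carry out the order step of Lemma~\ref{lem:count} inside each class, choosing $A$, $B$
and $T$ separately for each. It bounds $|A\setminus B|$ by $n$ times the sum of the
ordinal losses of $f$ and $g$ on that class. The balance step already works one class at a
time. Summing gives $P_n(E_f\setminus E_g)\leq L_n^{iso}(f)+L_n^{iso}(g)\leq2d$, and the
rest of the proof is unchanged.

(b) Break the ties arbitrarily. A top segment of the resulting ordering splits at most one
block of tied examples, so it differs from some set $\{i:Z_i>t\}$ in at most
$\lfloor k/2\rfloor$ places. Every member of $\hat\Hs_d$ thus has ordinal loss at most
$d+\lfloor k/2\rfloor/n$ for the new ordering, and Lemma~\ref{lem:count} applies to $h_n$
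and $h'$ with this value. The last display in the proof of Theorem~\ref{thm:main} grows by
at most $2\phi k/n$. When $k\leq\sqrt{nV\log n}$, the $\delta_2$ term of \eqref{eq:vacek}
absorbs this amount.

(c) Take $n\equiv2\pmod4$ large, all scores equal, $d=0$ and $w=1$. Let $Y$ be a uniform
sign and $X=\sigma Y$, where $\sigma$ is an independent sign with
$\Pr(\sigma=1)=\frac12+n^{-1/2}$. Let $\Hs$ consist of $h_+(x)=x$ and $h_-(x)=-x$, so that
we may take $V=2$. Each set $\{i:Z_i>t\}$ is empty or full, and can be matched by taking
$m$ to be a translation. Both hypotheses therefore have ordinal loss $0$. Note that $h_-$
errs exactly when $\sigma=1$, and $h_+$ exactly when $\sigma=-1$.

Let $K=|\{i:\sigma_i=1\}|$. By the central limit theorem, $\Pr(K<n/2)$ tends to
$\Phi(-2)>0$, where $\Phi$ is the standard normal distribution function. The mass function
of $K$ increases up to $n/2$, and $n/2-1$ is even, so even values of $K$ carry at least
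half of this probability. Condition on signs $\sigma_i$ giving such a value. The groups
$\{i:\sigma_i=1\}$ and $\{i:\sigma_i=-1\}$ then both have even size. Since
$\binom{2j}{j}4^{-j}\geq1/(2\sqrt j)$ for $j\geq1$, the labels split evenly in both groups
with probability at least $1/(2n)$.

So with probability at least $c/n$, for an absolute $c>0$, both hypotheses are feasible,
$h_n=h_-$, $h'=h_+$, and $\Delta\geq2n^{-1/2}$. Take
$\delta_1=\delta_2=\delta_3=n^{-2}$ and $\phi=n^{-1/4}$. For any fixed $C$, the right side
of \eqref{eq:vacek} is $O(n^{-3/4}\log n)$. For large $n$ the inequality thus fails with
probability at least $c/n>3n^{-2}$.
\end{proof}

\end{document}
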